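# Short Proofs for Private Feature Selection and the Robustness of the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Thakurta showed that the support of the LASSO estimator survives changes to a few records of a well-behaved data set, and that it can be released efficiently with differential privacy. They also showed how to release any function that is stable under subsampling. We give short, self-contained proofs of both results.

For the LASSO, we study a single number: the size of the linear perturbations of the objective that the signed support can tolerate. This number has low sensitivity by construction, and it has a closed form. It replaces the lists of test functions in earlier proofs, together with their separate sensitivity analyses. We also supply a noise condition that the original statement omits and without which it is false.

For subsampling-stable functions, we give a weighted vote whose analysis needs only the binomial generating function. It evaluates the function $O(\log(1/\delta))$ times.

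## 1 Introduction

A model selection procedure reads a data set and returns a discrete answer, such as the set of features to use in a regression. When the records are sensitive, that answer may reveal something about the people who contributed them. Smith and Thakurta [17] showed that the exact answer can nevertheless be released privately on inputs where the procedure is stable. Their principal example is the LASSO for sparse linear regression.

The difficulty lies in certifying stability. The certificate must be efficiently computable, and it must itself change little between neighboring data sets. Existing certificates are assembled from several statistics, each of which has to be followed as the data change. This paper shows how to avoid that work.

**Our Contributions.** We reprove the main stability theorem for the LASSO [17, Theorem 11] and the private support selection result built on it [17, Corollary 21]. These are Theorem 8 and Corollary 13 below. We also reprove the generic subsampling theorem [17, Theorem 6], as Theorem 5. The two private algorithms are simpler than the original ones, and all constants are matched or improved. The two proofs are independent, and they use only elementary probability, linear algebra and first-order optimality for convex functions.

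**Differential privacy.** A data set $\mathcal D\in U^*$ is a finite multiset of records from a universe $U$. The *distance* between two data sets is the number of insertions and deletions needed to turn one into the other. *Neighbors* are at distance one.

**Definition 1** (Differential privacy [8, 9]). An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in\mathcal O]+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all sets $\mathcal O$ of outputs.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/3$, which includes the regime considered in [17]. Logarithms are natural.

### 1.1 Releasing Subsampling-Stable Functions

Suppose that $f$ usually keeps its value when the data are subsampled at rate $q=\epsilon/(32\log(1/\delta))$. The algorithm of [17] draws $\log(n/\delta)/q^2$ subsamples from the $n$ records and conditions on no record being used too often. It then privately tests the lead of the most common value of $f$.

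**Technique: A weighted vote.** We draw about $8\log(1/\delta)$ subsamples and give a value with $N$ votes the weight $2^N-1$. One vote changes the output probabilities by at most a factor of $4$, up to a small additive term. A given record affects only about $\epsilon/4$ votes on average, and privacy follows by taking an expectation. No conditioning or stability test is needed.

### 1.2 Sparse Regression and Robustness of the LASSO

Suppose that $y=X\theta^*+w$, where $X$ is $n\times p$ and $\theta^*$ has at most $s$ nonzero entries. To show that $k$ changed records leave the LASSO support intact, the proof in [17] builds a solution for the changed data. It bounds the displacement of that solution by strong convexity and splits the new gradient into three terms. The private algorithm then needs four test functions and three further sensitivity claims.

**Technique: Records as tilts.** Call a linear term added to the objective a *tilt*. A solution for a neighboring data set is exactly a solution for the original data set under a tilt of $\ell_\infty$ norm at most $2s$. Let $R(\mathcal D)$ be the radius of the largest ball of tilts that preserve the sign pattern of the solution. Then $R/(2s)$ has sensitivity one and certifies stability. As long as the sign pattern is fixed, the solution is affine in the tilt, so $R$ has a closed form. We never estimate an eigenvalue, a displacement or a margin for a changed data set.

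**Assumptions.** Privacy holds on every input. For stability and utility we use the fixed-data assumptions of [17], with one repair. As printed, they do not restrict the noise in the span of the relevant features, and Appendix B gives a counterexample to the printed statements. We add the standard bound on that part of the noise. We use it only to obtain an error estimate on which the original proof also relies. We do not revisit the huberized variant or the random-design calculations of [17].

### 1.3 Prior Work on Stability and Privacy

Testing a noisy distance to instability is due to Dwork and Lei [7]. Proposition 3 is the proxy version from [17], and its proof follows Bassily, Thakkar and Thakurta [2].

The closest later work on the LASSO is by Gu and Cai [11]. Their certificate is a minimum of five normalized margins and uses three public regularity bounds. Two of the margins resemble the ratios in our formula (5), with the denominators replaced by public upper bounds. The other three enforce those bounds as the data change. We need no such auxiliary tests, because the exact ratios already have low sensitivity. Gu and Cai also obtain adaptivity and minimax results, which we do not address.

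Several of our ingredients are borrowed. Exchanging a record for a linear term underlies the analysis of objective perturbation [5, 12]. Gradient norms serve as low-sensitivity scores in [1, 16]. The optimality calculations in Sections 3.2 and 3.3 are those of Wainwright's primal-dual witness [18], and the polyhedral form of a signed selection event is familiar from selective inference [13]. Bastounis, Cucker and Hansen [3] study the distance to a support change under small entrywise perturbations of the data. Our contribution is to use the exact tilt radius as the certificate.

The subsampling theorem builds on sample-and-aggregate [15]; a textbook account is in [9, Section 7.3]. Our vote is a variant of the exponential mechanism [14], as used for soft majorities in [6], with a heavy dummy outcome as in [10]. Averaging a group privacy bound over the number of times a record is sampled is the idea of [4, Lemma 4.12].

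## 2 Privacy from Stability

Let $f:U^*\to\mathcal R$ be a function with discrete range, and let $\perp\notin\mathcal R$ denote a refusal to answer.

**Definition 2.** The function $f$ is *$k$-stable* on $\mathcal D$ if it is constant on the data sets within distance $k$ of $\mathcal D$.

The following standard release rule is used in Section 4. Its proof is in Appendix A.

**Proposition 3.** *Let $\hat d:U^*\to\mathbb R$ change by at most $1$ between neighbors. Suppose that $f$ is $1$-stable on $\mathcal D$ whenever $\hat d(\mathcal D)>1$. Consider the algorithm that outputs $f(\mathcal D)$ if*
$$\hat d(\mathcal D)+\mathsf{Lap}(1/\epsilon)>1+\tfrac1\epsilon\log\tfrac1{2\delta},$$
*and outputs $\perp$ otherwise. It is $(\epsilon,\delta)$-differentially private. If $\hat d(\mathcal D)\ge2\log(1/\delta)/\epsilon$, it outputs $f(\mathcal D)$ with probability at least $1-\delta$.*

### 2.1 From Subsampling Stability to Privacy

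**Definition 4** ([17]). A *$q$-subsample* $\hat{\mathcal D}$ of $\mathcal D$ keeps each record independently with probability $q$. The function $f$ is *$q$-subsampling stable* on $\mathcal D$ if $\Pr[f(\hat{\mathcal D})=f(\mathcal D)]\ge3/4$.

> **Algorithm 1** ($\mathcal A_{vote}$).
> 1. Set $q=\epsilon/(32\log(1/\delta))$ and $m=\lceil8\log(1/\delta)\rceil$.
> 2. Evaluate $f$ on $m$ independent $q$-subsamples of $\mathcal D$, giving a list $L$ of votes.
> 3. Give each value with $N$ votes the weight $2^N-1$. Give $\perp$ the weight $e^\epsilon/\delta$.
> 4. Output an outcome with probability proportional to its weight.

Values without votes have weight zero, so the size of $\mathcal R$ plays no role. The work consists of $m$ passes over the data, $m$ evaluations of $f$ on subsamples of expected size $qn$, and a tally.

**Theorem 5.** *Algorithm $\mathcal A_{vote}$ is $(\epsilon,\delta)$-differentially private. On any input $\mathcal D$ where $f$ is $q$-subsampling stable, it returns $f(\mathcal D)$ with probability at least $1-2\delta$.*

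Given the list $L$, write $W_L(\mathcal O)$ for the weight of a set of outcomes, $Z_L$ for the total weight, and $\pi_L=W_L/Z_L$ for the output distribution.

**Lemma 6.** *If $L$ and $L'$ differ in at most $J$ positions, then $\pi_{L'}(\mathcal O)\le4^J\big(\pi_L(\mathcal O)+e^{-\epsilon}\delta\big)$ for every $\mathcal O$.*

*Proof.* Changing one vote raises only one weight, from some $a$ to $2a+1$. So it at most doubles $1+W_L(\mathcal O)$. It also at most doubles $Z_L$, because $\perp$ has weight at least $1$. Hence $W_{L'}(\mathcal O)\le2^J(1+W_L(\mathcal O))$ and, going from $L'$ back to $L$, $Z_{L'}\ge2^{-J}Z_L$. Divide, and use $Z_L\ge e^\epsilon/\delta$. $\square$

*Proof of Theorem 5.* **Privacy.** Let $\mathcal D'$ be $\mathcal D$ with one extra record. Obtain the subsamples of $\mathcal D'$ from those of $\mathcal D$ by adding this record to each independently with probability $q$. The number $J$ of additions is $\mathrm{Bin}(m,q)$ and is independent of $L$. The two lists $L,L'$ differ in at most $J$ positions. Since $m\le9\log(1/\delta)$,
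$$\mathbb E\,4^J=(1+3q)^m\le e^{3qm}\le e^\epsilon,\qquad \mathbb E\,4^{-J}\ge1/\mathbb E\,4^J\ge e^{-\epsilon}.$$
Lemma 6, applied in both directions, gives
$$4^{-J}\pi_L(\mathcal O)-e^{-\epsilon}\delta\ \le\ \pi_{L'}(\mathcal O)\ \le\ 4^J\big(\pi_L(\mathcal O)+e^{-\epsilon}\delta\big).$$
Taking expectations yields both inequalities required by Definition 1.

**Utility.** The number $N$ of votes for $f(\mathcal D)$ is $\mathrm{Bin}(m,\alpha)$ with $\alpha\ge3/4$. The other values of $f$ have total weight at most $2^{m-N}$, since $(2^a-1)+(2^b-1)\le2^{a+b}-1$ for $a,b\ge0$. Also $Z_L\ge2^N$. The failure probability is therefore at most
$$\mathbb E\Big[2^{m-2N}+\frac{e^\epsilon}\delta2^{-N}\Big]=\Big(2-\frac{3\alpha}2\Big)^m+\frac{e^\epsilon}\delta\Big(1-\frac\alpha2\Big)^m\le\Big(\frac78\Big)^m+\frac{e^\epsilon}\delta\Big(\frac58\Big)^m.$$
Finally, $(7/8)^m\le e^{-m/8}\le\delta$, $(5/8)^m\le e^{-3m/8}\le\delta^3$, and $e^\epsilon\le1/\delta$. $\square$

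## 3 Stability of Sparse Regression using the LASSO

Fix an integer $s\ge1$ and a penalty $\Lambda>0$. Both are public and stay fixed when the data change. With the normalization of [17], a record is a pair $(x_i,y_i)\in[-1,1]^p\times[-s,s]$. Write $X$ for the matrix with rows $x_i$, $c_j$ for its $j$-th column, and $X_\Gamma$ for the columns indexed by $\Gamma$. Thus $\|c_j\|_2\le\sqrt n$.

A *LASSO solution* for $\mathcal D=(X,y)$ is a minimizer over $\mathcal C=[-1,1]^p$ of
$$F_{\mathcal D}(\theta)=\tfrac12\|y-X\theta\|_2^2+\Lambda\|\theta\|_1 .$$

**Assumption 7** (Typical data). Let $\sigma,\Psi,\Phi>0$ and $\Lambda=4\sigma\sqrt{n\log p}$. The data satisfy $y=X\theta^*+w$, where $\theta^*\ne0$ has support $\Gamma$ and sign vector $v$. With $G=X_\Gamma^TX_\Gamma$, the following hold.

1. **Signal:** $|\Gamma|\le s$, and $\Phi<|\theta^*_j|<1-\Phi$ for $j\in\Gamma$.
2. **Curvature:** every eigenvalue of $G$ is at least $\Psi n$.
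3. **Incoherence:** $\|X_{\Gamma^c}^TX_\Gamma G^{-1}v_\Gamma\|_\infty<1/4$.
4. **Noise off the support:** $\nu:=\|X_{\Gamma^c}^TVw\|_\infty\le\Lambda/2$, where $V=I-X_\Gamma G^{-1}X_\Gamma^T$.
5. **Noise on the support:** $\|X_\Gamma^Tw\|_\infty\le\Lambda$.

Conditions 1–4 are Assumption 8 of [17], and condition 5 is the repair discussed in Appendix B. Condition 2 forces $\Psi\le1$, because the diagonal entries of $G$ are at most $n$.

**Theorem 8** (Stability of the LASSO). *Let $k\ge1$. Suppose that Assumption 7 holds with $\Phi\ge\frac{16\sigma}\Psi\sqrt{\frac{s\log p}n}$, and that*
$$\gamma:=\tfrac34\Lambda-\nu\ \ge\ 2ks\big(1+\sqrt{s/\Psi}\big).\tag{1}$$
*Then every LASSO solution, for every data set within distance $k$ of $\mathcal D$, has support $\Gamma$.*

The bound on $s$ in [17, Theorem 11] rearranges to $\Lambda/4\ge2ks^2(1+1/\Psi)$. This implies (1), since $\gamma\ge\Lambda/4$ and $\Psi\le1\le s$.

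The proof has three steps. We define the tilt radius, compute it, and bound it from below on typical data.

### 3.1 Records as Tilts

For a vector $v\in\{-1,0,1\}^p$ with at most $s$ nonzero entries, define the *cell*
$$A_v=\{\theta:\ \operatorname{sign}(\theta)=v,\ \|\theta\|_\infty<1\}.$$
The cells are disjoint. They lie in the interior of $\mathcal C$, and also in the interior of the ball $K=\{\theta:\|\theta\|_1\le s\}$. We work on $K$, where each record has a small gradient.

**Definition 9** (Tilt radius). A *$b$-solution* for $\mathcal D$ is a minimizer of $F_{\mathcal D}(\theta)-\langle b,\theta\rangle$ over $K$. For $\rho\ge0$, let $M_{\mathcal D}(\rho)$ be the set of all $b$-solutions with $\|b\|_\infty\le\rho$. The *tilt radius* is
$$R(\mathcal D)=\sup\{\rho\ge0:\ M_{\mathcal D}(\rho)\text{ lies in a single cell}\},\qquad\sup\emptyset=0.$$

By compactness, a $b$-solution exists for every $b$. The sets $M_{\mathcal D}(\rho)$ grow with $\rho$.

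**Lemma 10.** *Let $\mathcal D,\mathcal D'$ be any data sets at distance at most $k$.*

*(a) $M_{\mathcal D'}(\rho)\subseteq M_{\mathcal D}(\rho+2sk)$ for all $\rho\ge0$. Hence $R(\mathcal D)\le R(\mathcal D')+2sk$.*

*(b) If $M_{\mathcal D}(0)$ lies in a cell, then it is the set of LASSO solutions for $\mathcal D$.*

*(c) If $R(\mathcal D)>2sk$, then one cell contains all LASSO solutions for $\mathcal D$ and $\mathcal D'$.*

*Proof.* (a) Put $g_{\mathcal D}(\theta)=\sum_ix_i(y_i-\langle x_i,\theta\rangle)$. By first-order optimality, $\theta\in K$ is a $b$-solution exactly when the vector $u=g_{\mathcal D}(\theta)+b$ satisfies
$$\langle u,\theta'-\theta\rangle\le\Lambda\|\theta'\|_1-\Lambda\|\theta\|_1\quad\text{for all }\theta'\in K.\tag{2}$$
The data and the tilt enter only through $u$. So a $b$-solution $\theta$ for $\mathcal D'$ is a $\big(b+g_{\mathcal D'}(\theta)-g_{\mathcal D}(\theta)\big)$-solution for $\mathcal D$. On $K$, each summand of $g$ has $\ell_\infty$ norm at most $2s$, which proves the inclusion.

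(b) A point of $M_{\mathcal D}(0)$ is interior to $K$, so by convexity it minimizes $F_{\mathcal D}$ over $\mathbb R^p$. The set of all such global minimizers is convex. It meets $K$ in $M_{\mathcal D}(0)$, which avoids the boundary of $K$, so it equals $M_{\mathcal D}(0)$. This set lies in $\mathcal C$ and is therefore the set of minimizers over $\mathcal C$.

(c) The set $M_{\mathcal D}(2sk)$ lies in a cell. By (a), it contains $M_{\mathcal D}(0)$ and $M_{\mathcal D'}(0)$. Apply (b) to both data sets. $\square$

### 3.2 A Formula for the Tilt Radius

Let $A_v$ be any cell, let $\Gamma$ be the support of $v$, and put $G=X_\Gamma^TX_\Gamma$. When $G$ is invertible (we include the case $\Gamma=\emptyset$), define
$$z_\Gamma=G^{-1}(X_\Gamma^Ty-\Lambda v_\Gamma),\qquad z_{\Gamma^c}=0,\tag{3}$$
$$h_j=c_j^T(y-Xz),\qquad a_j=G^{-1}X_\Gamma^Tc_j\qquad(j\notin\Gamma),\tag{4}$$
$$R_v=\min\left\{\min_{j\in\Gamma}\frac{\min(v_jz_j,\,1-v_jz_j)}{\|G^{-1}e_j\|_1},\ \ \min_{j\notin\Gamma}\frac{\Lambda-|h_j|}{1+\|a_j\|_1}\right\}.\tag{5}$$
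Here $e_j$ is a coordinate vector, and a minimum over an empty set is $+\infty$.

**Lemma 11.** *For every data set $\mathcal D$:*

*(a) If $G$ is invertible and $R_v>0$, then $R(\mathcal D)=R_v$ and all LASSO solutions lie in $A_v$.*

*(b) If $R(\mathcal D)>0$, then the sign vector $v$ of any LASSO solution has at most $s$ nonzero entries and satisfies the hypotheses of (a).*

*Proof.* A point $\theta\in A_v$ is interior to $K$, so for such a point (2) says that $u_\Gamma=\Lambda v_\Gamma$ and $\|u_{\Gamma^c}\|_\infty\le\Lambda$. The equality reads
$$G\theta_\Gamma=X_\Gamma^Ty-\Lambda v_\Gamma+b_\Gamma.\tag{6}$$
Suppose $G$ is invertible. The only possible $b$-solution in $A_v$ then has $\theta_\Gamma=z_\Gamma+G^{-1}b_\Gamma$. This candidate is a $b$-solution in $A_v$ exactly when
$$0<v_j\big(z_j+\langle G^{-1}e_j,b_\Gamma\rangle\big)<1\quad(j\in\Gamma),\qquad\big|h_j+b_j-\langle a_j,b_\Gamma\rangle\big|\le\Lambda\quad(j\notin\Gamma).\tag{7}$$
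If all these inequalities are strict, it is the only $b$-solution. Indeed, the tilted objective at $\theta'$ exceeds its value at $\theta$ by
$$\tfrac12\|X(\theta'-\theta)\|_2^2+\sum_j\big(\Lambda|\theta'_j|-u_j\theta'_j\big).$$
All terms are nonnegative. If they vanish, then $\theta'_{\Gamma^c}=0$ and $X(\theta'-\theta)=0$, so $\theta'=\theta$.

As $b$ ranges over $\|b\|_\infty\le\rho$, a linear form $\langle\ell,b\rangle$ ranges over $[-\rho\|\ell\|_1,\rho\|\ell\|_1]$. If $\rho<R_v$, then (7) holds strictly for all such $b$, and $M_{\mathcal D}(\rho)\subseteq A_v$. If $\rho>R_v$, then some such $b$ violates (7), and $M_{\mathcal D}(\rho)\not\subseteq A_v$. Together with Lemma 10(b), this proves (a).

For (b), choose $\rho>0$ and a cell $A_v\supseteq M_{\mathcal D}(\rho)$. By Lemma 10(b), $v$ is the sign vector of every LASSO solution. Equation (6) is solvable for all small $b$, so $G$ is onto and hence invertible. The previous paragraph now gives $R_v\ge\rho>0$. $\square$

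### 3.3 The Tilt Radius in the Fixed Data Setting

**Lemma 12.** *Under the hypotheses of Theorem 8, $R(\mathcal D)>2sk$, and all LASSO solutions for $\mathcal D$ have support $\Gamma$.*

*Proof.* We bound the ratios in (5) for $v=\operatorname{sign}(\theta^*)$. The hypothesis on $\Phi$ says that $\Phi\ge4\Lambda\sqrt s/(\Psi n)$.

*Coordinates in $\Gamma$.* Substituting $y=X\theta^*+w$ into (3) gives $z_\Gamma-\theta^*_\Gamma=G^{-1}(X_\Gamma^Tw-\Lambda v_\Gamma)$. By conditions 2 and 5,
$$\|z-\theta^*\|_2\le\frac{2\Lambda\sqrt s}{\Psi n}\le\frac\Phi2.\tag{8}$$
By condition 1, each numerator therefore exceeds $\Phi/2$. Each denominator is at most $\sqrt s\,\|G^{-1}e_j\|_2\le\sqrt s/(\Psi n)$. So these ratios exceed $2\Lambda$, which is larger than $\gamma$.

*Coordinates outside $\Gamma$.* The same substitution gives $h_j=c_j^TVw+\Lambda\langle a_j,v_\Gamma\rangle$. By conditions 3 and 4, $\Lambda-|h_j|>\gamma$. The vector $X_\Gamma a_j$ is an orthogonal projection of $c_j$, so
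$$\Psi n\|a_j\|_2^2\le\|X_\Gamma a_j\|_2^2\le\|c_j\|_2^2\le n.$$
Hence $\|a_j\|_1\le\sqrt{s/\Psi}$.

Together with (1), these bounds give $R_v>\gamma/(1+\sqrt{s/\Psi})\ge2sk$. Apply Lemma 11(a). $\square$

Theorem 8 follows from Lemma 12 and Lemma 10(c).

## 4 Private Support Selection via the Tilt Radius

The lemmas above also supply everything that Proposition 3 requires. Fix a deterministic rule for choosing a LASSO solution, and let $f(\mathcal D)$ be its support. As in [17], we assume that the LASSO is solved exactly.

> **Algorithm 2** ($\mathcal A_{tilt}$).
> 1. Compute the chosen LASSO solution. Let $v$ be its sign vector and $\Gamma=f(\mathcal D)$ its support.
> 2. If $|\Gamma|\le s$ and $X_\Gamma^TX_\Gamma$ is invertible, set $\hat d=\max(R_v,0)/(2s)$. Otherwise set $\hat d=0$.
> 3. Output $\Gamma$ if $\hat d+\mathsf{Lap}(1/\epsilon)>1+\frac1\epsilon\log\frac1{2\delta}$. Otherwise output $\perp$.

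The algorithm solves one LASSO and performs $O(nps)$ further arithmetic operations. Unlike the test in [17], it does not need to know $\Psi$.

**Corollary 13.** *Algorithm $\mathcal A_{tilt}$ is $(\epsilon,\delta)$-differentially private. If the hypotheses of Theorem 8 hold with $k=2\log(1/\delta)/\epsilon$, it returns the support of $\theta^*$ with probability at least $1-\delta$.*

*Proof.* By Lemma 11, $\hat d=R(\mathcal D)/(2s)$ on every input. Parts (a) and (c) of Lemma 10, at distance one, are then the two hypotheses of Proposition 3. Under the hypotheses of Theorem 8, Lemma 12 gives $\hat d>k$ and $f(\mathcal D)=\operatorname{supp}(\theta^*)$. $\square$

The hypothesis of [17, Corollary 21] includes $\nu\le\Lambda/2-6(k-1)s^2/\Psi$. Since $k\ge2$, this implies (1):
$$\gamma\ \ge\ \tfrac32\big(\tfrac\Lambda2-\nu\big)\ \ge\ \frac{9(k-1)s^2}\Psi\ \ge\ \frac{4ks^2}\Psi\ \ge\ 2ks\big(1+\sqrt{s/\Psi}\big).$$
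The strengthened curvature condition assumed there is not needed.

**Note on sample complexity.** Treat $\sigma,\Psi,\Phi$ as constants. For data satisfying Assumption 7, the remaining hypotheses of Theorem 8 hold once $n$ exceeds a constant multiple of
$$\max\{s\log p,\ k^2s^3/\log p\}.$$
The corresponding expression in [17] is $\max\{s\log p,\ k^2s^4/\log p,\ ks^{3/2}\}$. The saving of a factor $s$ comes from the projection bound on $a_j$ in Lemma 12.

## A Proof of Proposition 3

Put $t=\frac1\epsilon\log\frac1{2\delta}$. The Laplace noise exceeds $t$ with probability $\delta$, and is at most $-t$ with probability $\delta$.

Let $\mathcal D,\mathcal D'$ be neighbors. If $f(\mathcal D)=f(\mathcal D')$, both outputs are the same function of the noisy score. The two densities of that score are within a factor $e^\epsilon$, so Definition 1 holds. If $f(\mathcal D)\ne f(\mathcal D')$, then $\hat d\le1$ on both inputs. Both runs output $\perp$ with probability at least $1-\delta$, so the two probabilities of any event differ by at most $\delta$.

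For utility, $\epsilon\le1<2\log2$ gives $2\log(1/\delta)/\epsilon\ge1+2t$. The test therefore passes whenever the noise exceeds $-t$. $\square$

## B The Noise Condition on the Support

**Some such condition is necessary.** Fix $k\ge1$, and take $p=2$, $s=\sigma=1$, $\Psi=1/4$ and $\theta^*=(1/2,0)$. Let all $n$ records have features $(1,1/5)$ and response $\Lambda/n$. The incoherence is $1/5$. The noise $w$ and both columns are multiples of the all-ones vector, so $Vw=0$ whichever column defines $V$. For large $n$, all printed hypotheses of Theorem 9, Theorem 11 and Corollary 21 of [17] hold. However,
$$F_{\mathcal D}(\theta)-F_{\mathcal D}(0)=\tfrac12\|X\theta\|_2^2+\Lambda(|\theta_1|-\theta_1)+\Lambda(|\theta_2|-\theta_2/5),$$
so the unique LASSO solution is $0$, which has the wrong support. Adding the record $((1,0),1)$ raises $c_1^Ty$ to $\Lambda+1$, after which $0$ is no longer a solution. The support is thus not even $1$-stable.

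**Nothing is lost relative to the original argument.** We use condition 5 only to obtain $\|z-\theta^*\|_2\le\Phi/2$ in (8). The proofs in [17] start from the conclusion of their Theorem 9: the LASSO solution has support $\Gamma$ and lies within $\Phi/2$ of $\theta^*$. Such a solution lies in $A_v$ and equals $z$ by (6). Theorem 8 and Corollary 13 therefore remain true if condition 5 is replaced by that conclusion.

**The condition holds in the usual noise model.** Fix $X$, and let the entries of $w$ be independent, centered and sub-Gaussian with parameter $\sigma$. Since $\|c_j\|_2\le\sqrt n$, condition 5 fails with probability at most $2s\exp\big(-\Lambda^2/(2\sigma^2n)\big)=2sp^{-8}$.
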